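\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Diag}{\mathrm{Diag\,}}
\newcommand{\tr}{\mathrm{tr\,}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\PM}{\mathrm{PM}}

\begin{document}

\title{\textbf{The Characteristic Polynomial and the Cost of Differentiating a Spectral Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near a symmetric $n\times n$ matrix with distinct eigenvalues, every smooth spectral function is a smooth function of the coefficients of the characteristic polynomial. From that function we read off two numbers, the weight and the depth. The weight governs the arithmetic circuit complexity of the higher derivatives in arbitrary symmetric directions. The depth governs it in rank-one directions $uv^T$, or equivalently in Hermitian directions $uu^*$. If $d$ is the relevant number, the $k$-th derivative can be evaluated in $n^{O(1)}(2k)^{O(d+1)}$ operations. Conversely, permanents with up to a constant times $\min(d,n)$ nonzero entries reduce to the derivatives. If sparse permanents need circuits of exponential size, this determines the worst-case cost of the derivatives of order up to $k\le n$ for every smooth spectral function, up to a factor $O(\log n)$ in the exponent and a polynomial factor.
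\end{abstract}

\noindent {\bf Keywords:} spectral functions, eigenvalues, higher derivatives, characteristic polynomial, permanent, arithmetic circuits.

\noindent {\bf Mathematics Subject Classification (2020):} primary: 15A18; 68Q17, secondary: 15A15; 15A69; 47A55.

\section{Introduction}

Our goal is to find out which spectral functions have higher derivatives that can be evaluated efficiently. A function $F$ of a symmetric matrix is {\it spectral} if it can be written as
$$
F(X)=f(\lambda(X)),
$$
where $\lambda(X)$ is the vector of eigenvalues of $X$ in nonincreasing order.

The gradient of $F$ was found in \cite{Lewis} and the Hessian in \cite{LS}. In \cite{Sendov-b}, Sendov built a calculus whose declared purpose is to compute each further derivative from the previous one in practice. It leads to a formula for $\nabla^kF$ at every matrix with distinct eigenvalues \cite{Sendov-c}. That formula has one term for each permutation of $k$ objects. The block matrix method of \cite{HR} for matrix functions is also exponential in $k$. Sometimes such sums collapse: Section~6 of \cite{Sendov-b} observes that an alternating sum of the tensors in question has determinants for entries. One would like to know for which $f$ a collapse occurs.

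We treat this question for an arbitrary smooth $f$, at matrices with distinct eigenvalues. Write
$$
\det(zI+X)=z^n+c_1z^{n-1}+\cdots+c_n \quad\mbox{and}\quad F=\Phi(c_1,...,c_n).
$$
Consider the partial derivatives $\partial^r\Phi/\partial c_{j_1}\cdots\partial c_{j_r}$, with $j_1\ge\cdots\ge j_r\ge2$, that do not vanish identically. The {\it weight} $w$ is the supremum of $j_1+\cdots+j_r$ over them. The {\it depth} $b$ is the supremum of $j_2+\cdots+j_r$. Thus the trace $c_1$ is never counted, and the depth also leaves out one further coefficient.

As in \cite{Sendov-b}, the derivative $\nabla^kF$ can be evaluated either on $k$ matrices or on $2k$ vectors. The main results are Theorem~\ref{mainw} and Theorem~\ref{mainb}. The first says that the weight controls the cost of evaluation on $k$ symmetric matrices. The second says that the depth controls the cost of evaluation on $2k$ vectors, that is, on rank-one matrices $u_iv_i^T$. Each theorem consists of an algorithm and a reduction from the permanent, and the size of the permanent is linear in $\min(w,n)$ or $\min(b,n)$. Suppose that sparse permanents need arithmetic circuits of exponential size. Then, for derivatives of order up to $k\le n$ and apart from polynomial factors, the two costs lie between
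$$
2^{\Omega(\min(w,k))}\ \mbox{ and }\ n^{O(\min(w,k))},
\qquad\mbox{and between}\qquad
2^{\Omega(\min(b,k))}\ \mbox{ and }\ n^{O(\min(b,k))}.
$$
In this sense the only sources of cheap derivatives are polynomials of low degree, the trace and, for rank-one directions, a single determinant. For the tensor rank of the derivatives the first pair of bounds holds without any hypothesis.

The closest earlier results concern particular polynomials at scalar matrices. The top derivative of the determinant is the mixed discriminant, which is hard to compute \cite{Gurvits}. The rank-one derivatives of $(\det X)^q$ at the identity are the fermionants of \cite{MM,dRA}. The top rank-one derivatives of the Schur polynomials are the immanants. After work of Hartmann \cite{Hartmann}, B\"urgisser \cite{Burgisser} and others, the immanants were classified by Curticapean \cite{Curticapean} in terms of the number of boxes outside the first column of the Young diagram. The depth is modelled on that number. Our algorithm follows the idea of \cite{Hartmann}, and the cancellation of signs in Section~\ref{directions} is adapted from the edge gadget of \cite{Curticapean}. The new difficulty is that at a matrix with distinct eigenvalues the Taylor coefficients of $f$ are completely arbitrary, so there are no characters to work with. Since the base points differ, our theorems do not contain the results just quoted.

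Section~\ref{notation} fixes the notation and the model of computation, and Section~\ref{tools} collects three lemmas. Section~\ref{upper} gives the algorithms. Section~\ref{flower} finds permanents inside $\nabla^kF$ at a fixed matrix. This settles the weight, and it settles the depth unless $\Phi$ is a polynomial of low degree in $c_2,...,c_n$. That case needs a different construction, given in Section~\ref{lowdeg}. The last section assembles the results and states the one natural case that we leave open, that of real symmetric rank-one directions $vv^T$.

\section{Notation and definitions}
\label{notation}

Let $n\ge2$. We write $M^n$ for the real $n\times n$ matrices, $S^n$ for the symmetric ones, $e^1,...,e^n$ for the standard basis, and $\N_k=\{1,...,k\}$. For vectors $u,v$ put $u\vee v=uv^T+vu^T$. Transposition never includes complex conjugation. For $S\subset\N_k$ let $t^S=\prod_{i\in S}t_i$, and let $[t^S]$ extract the coefficient of this monomial. The letter $C$ denotes an absolute constant.

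Throughout, $\mathcal U$ is a nonempty open subset of $\{\mu\in\R^n \,|\, \mu_1>\cdots>\mu_n\}$, and $f:\mathcal U\to\R$ is of class $C^\infty$. For a square matrix $X$ let
$$
P_X(z)=\det(zI+X)=z^n+c_1(X)z^{n-1}+\cdots+c_n(X).
$$
We identify a monic polynomial with its vector of coefficients. The map $\mu\mapsto P_{\Diag\mu}$ is a diffeomorphism of $\mathcal U$ onto an open set. Hence there is a unique smooth $\Phi$ on that set with $\Phi(P_{\Diag\mu})=f(\mu)$. Put
$$
F(X)=\Phi(P_X).
$$
This function is smooth on an open subset of $M^n$, and on symmetric matrices it equals $f(\lambda(X))$. We extend $\nabla^kF(A)[H_1,...,H_k]$ to complex matrices $H_i$ by multilinearity.

\begin{definition}
A {\it list} is a sequence $J=(j_1,...,j_r)$ with $r\ge1$ and $n\ge j_1\ge\cdots\ge j_r\ge2$. Put $\partial_J=\partial^r/\partial c_{j_1}\cdots\partial c_{j_r}$ and
$$
\mathcal U_J=\{\mu\in\mathcal U \,|\, \partial_J\Phi(P_{\Diag\mu})\ne0\}.
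$$
The list is {\it active} if this open set is not empty. The {\it weight} and the {\it depth} of $F$ are
$$
w=\sup\,(j_1+\cdots+j_r),\qquad b=\sup\,(j_2+\cdots+j_r),
$$
where the suprema are over the active lists. Both are zero if no list is active.
\end{definition}

Every nonempty sublist of an active list is active, and $b\le w\le b+n$. If $f$ is real analytic and $\mathcal U$ is connected, then $\mathcal U_J$ has full measure in $\mathcal U$ for every active $J$.

The {\it complexity} $L(g)$ of a polynomial $g$ is the least number of additions, subtractions and multiplications needed to compute it from its variables and arbitrary complex constants. Replacing variables by constants or by other variables does not increase it.

\begin{definition}
For $\mu\in\mathcal U$, let $L_k(\mu)$ be the largest complexity among the polynomials
$$
(H_1,...,H_l)\in(S^n)^l\ \mapsto\ \nabla^lF(\Diag\mu)[H_1,...,H_l],\qquad l\in\N_k.
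$$
Let $R_k(\mu)$ be the largest complexity among the polynomials
$$
(u_1,v_1,...,u_l,v_l)\in(\R^n)^{2l}\ \mapsto\ \nabla^lF(\Diag\mu)[u_1v_1^T,...,u_lv_l^T],\qquad l\in\N_k.
$$
\end{definition}

The constants may depend on $f$ and $\mu$. So the lower bounds below hold even if all derivatives of $f$ are supplied free of charge. Passing from $\Diag\mu$ to another symmetric matrix with the same eigenvalues changes the cost by $O(kn^3)$.

The formula $\Phi(P_X)$ also defines $f(\lambda(X))$ for Hermitian $X$. The substitution $u=\xi+i\eta$, $v=\xi-i\eta$ is invertible and turns $uv^T$ into $uu^*$ for real $\xi,\eta$. Hence, up to $O(kn)$, the number $R_k(\mu)$ is also the cost of differentiating in the Hermitian directions $u_iu_i^*$.

We write $\per_m$ for the permanent of an $m\times m$ matrix $x=(x_{ij})$ of variables. For a simple graph $G$ with a variable $x_\epsilon$ on each edge, $\PM_G$ is the sum of $\prod_{\epsilon\in\mathcal M}x_\epsilon$ over the perfect matchings $\mathcal M$. For bipartite $G$ with $m$ edges, it is zero or a permanent with $m$ nonzero entries.

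\section{Differentiating through the characteristic polynomial}
\label{tools}

Let $A=\Diag\mu$, and let $\mathcal T$ be the Taylor polynomial of $\Phi$ of order $k$ at $P_A$. Then
\begin{equation}
\label{taylor}
\nabla^kF(A)[H_1,...,H_k]=[t^{\N_k}]\ \mathcal T\big(P_{A+t_1H_1+\cdots+t_kH_k}\big).
\end{equation}
For real $H_i$ this is the chain rule. It holds for complex $H_i$ because both sides are multilinear. Clearly the right-hand side may be computed modulo $t_1^2,...,t_k^2$. Below we regard $\nabla^r\Phi(P_A)$ as an $r$-linear form on the polynomials of degree less than $n$, so that $\partial/\partial c_j$ is the derivative in the direction $z^{n-j}$.

\begin{lemma}
\label{balance}
Let $A$ be diagonal. For every invertible complex diagonal matrix $D$,
$$
\nabla^kF(A)[DH_1D^{-1},...,DH_kD^{-1}]=\nabla^kF(A)[H_1,...,H_k].
$$
Suppose further that $\N_n$ is partitioned into blocks and that $H_i=u_iv_i^T$, where each $u_i$ and each $v_i$ is supported in a single block. Then the derivative vanishes unless every block supports as many of the $u_i$ as of the $v_i$.
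\end{lemma}

\begin{proof}
Conjugation by $D$ fixes $A$ and preserves characteristic polynomials, so the identity follows from (\ref{taylor}). For the second claim, take $D$ equal to $2$ on one block and to $1$ elsewhere.
\end{proof}

In the second situation we say that $H_i$ {\it leaves} the block of $u_i$ and {\it enters} the block of $v_i$.

Given $\mu\in\R^n$ and $K\subset\N_n$, put $p_K(z)=\prod_{s\in K}(z+\mu_s)$ and $p=p_{\N_n}=P_A$. Let $A_K$ be the principal submatrix of $A$ indexed by $K$. Suppose that the $\mu_s$, $s\in K$, are distinct, and fix a complex square root of each $p_K'(-\mu_s)$. For a polynomial $g$, define the vector $\langle g\rangle_K$, supported in $K$, by
$$
\big(\langle g\rangle_K\big)_s=\frac{g(-\mu_s)}{\sqrt{p_K'(-\mu_s)}},\qquad s\in K.
$$

\begin{lemma}
\label{transfer}
If $\deg(gh)<|K|$, then $\langle g\rangle_K^T\,(zI+A_K)^{-1}\langle h\rangle_K=gh/p_K$.
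\end{lemma}

\begin{proof}
The left-hand side is the partial fraction expansion of the right-hand side.
\end{proof}

\begin{lemma}
\label{span}
Let $\mu\in\mathcal U_J$ with $J=(j_1,...,j_r)$, and let $2\le l_s\le j_s$ for $s\in\N_r$. Then there are sets $K_1,...,K_r\subset\N_n$, not necessarily disjoint, such that $|K_s|=l_s$ and
\begin{equation}
\label{kappa}
\kappa:=\nabla^r\Phi(p)\big[\,p/p_{K_1},...,p/p_{K_r}\big]\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Consider the sets $K$ of size $l$ that contain a fixed set of size $l-1$. Up to scalars, the polynomials $p/p_K$ form a Lagrange basis of the polynomials of degree at most $n-l$. So $z^{n-j_s}$ is a linear combination of polynomials $p/p_K$ with $|K|=l_s$. Now expand $\partial_J\Phi(p)=\nabla^r\Phi(p)[z^{n-j_1},...,z^{n-j_r}]$ by multilinearity.
\end{proof}

\section{The trace and one determinant: two algorithms}
\label{upper}

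\begin{proposition}
\label{algo}
For all $\mu\in\mathcal U$ and all $k\ge1$,
$$
L_k(\mu)\le n^C(2k)^{C(w+1)}\qquad\mbox{and}\qquad R_k(\mu)\le n^C(2k)^{C(b+1)}.
$$
\end{proposition}

\begin{proof}
Let $X=A+\sum_it_iH_i$ and $\delta_j=c_j(X)-c_j(A)$. Then $\delta_j$ has degree at most $j$ in $t$, and $\delta_1=\sum_it_i\tr H_i$. Put $\delta_J=\delta_{j_1}\cdots\delta_{j_r}$. By (\ref{taylor}), the derivative is a linear combination, with constant coefficients, of the quantities
$$
[t^{\N_k}]\,\delta_1^l\delta_J,\qquad 0\le l\le k,\quad J\mbox{ active or empty.}
$$

There are at most $2^w$ such $J$, and each $\delta_J$ has degree at most $w$. We have
\begin{equation}
\label{split}
[t^{\N_k}]\,\delta_1^l\delta_J=l!\sum_{|S|=k-l}\big([t^S]\,\delta_J\big)\prod_{i\notin S}\tr H_i.
\end{equation}
Only sets with $|S|\le w$ contribute, and there are at most $(k+1)^w$ of them. To find $[t^S]\,\delta_J$, run a division-free algorithm for the characteristic polynomial \cite{Berkowitz} in the algebra $\C[t_i:i\in S]/(t_i^2)$. This takes $n^C2^{C(w+1)}$ operations, and the first bound follows.

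Now let $H_i=u_iv_i^T$. For nonempty $J$ write $\delta_J=\delta_{j_1}\delta_{J'}$, where $J'=(j_2,...,j_r)$ and $\delta_{J'}$ has degree at most $b$. There are at most $n$ choices of $j_1$ and at most $2^b$ choices of $J'$. We have
$$
[t^{\N_k}]\,\delta_1^l\delta_J=\sum_{|S|\le b}\big([t^S]\,\delta_{J'}\big)\big([t^{\N_k\setminus S}]\,\delta_1^l\delta_{j_1}\big).
$$
The first factor is computed as before. For the second, let $M(z)$ be the $k\times k$ matrix with entries $v_i^T(zI+A)^{-1}u_j$. Then $P_X=p\,\det(I+(\Diag t)M)$. So $[t^B]P_X=p\,\det M_B$ for every $B\subset\N_k$, where $M_B$ is the principal submatrix. The expansion of a determinant in principal minors now gives
$$
[t^B]\,e^{y\delta_1}P_X(z)=p(z)\det\big(M_B(z)+y\,\Diag(v_i^Tu_i)_{i\in B}\big).
$$
This is a polynomial of degree at most $k$ in $y$ and at most $n$ in $z$. Its coefficients are obtained by interpolation from $(k+1)(n+1)$ determinants, taken at constant values of $y$ and $z$. They are the numbers $[t^B]\,\delta_1^l/l!$ and $[t^B]\,\delta_1^lc_j(X)/l!$, from which all the remaining terms follow.
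\end{proof}

\section{Permanents inside the derivative at a fixed matrix}
\label{flower}

The idea can be seen on the largest eigenvalue. Let $X=\Diag\mu+\sum_{s=2}^{m+1}y_s\,(e^1\vee e^s)$. Then $\lambda_1(X)$ solves $\lambda=\mu_1+\sum_sy_s^2/(\lambda-\mu_s)$. By Lagrange inversion, the coefficient of $\prod_sy_s^2$ in $\lambda_1(X)$ is
$$
\frac{d^{m-1}}{dz^{m-1}}\prod_{s=2}^{m+1}\frac1{z-\mu_s}\,\Big|_{z=\mu_1}\ne0.
$$
Differentiate once in each direction $e^1\vee e^s$, and then in $m$ generic linear combinations of these directions. Only even powers of the $y_s$ occur in $\lambda_1(X)$, so the result is a nonzero multiple of a permanent. For a general $f$ we replace the index $1$ by a set of indices. With Lemma~\ref{transfer}, this lets us move the characteristic polynomial in the directions that we choose.

\subsection{Symmetric directions}

\begin{proposition}
\label{sym}
Let $m\ge1$ and $n\ge3m+1$. Let $J=(j_1,...,j_r)$ satisfy
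$$
\sum_{s<r}(j_s-1)<m\le\sum_{s\le r}(j_s-1),
$$
and let $\mu\in\mathcal U_J$. Then $r\le m$, and there are complex symmetric matrices $E_1,...,E_r$ and $E_1',...,E_m'$ such that, with $H_i=\sum_{j}x_{ij}E'_j$,
$$
\nabla^{r+m}F(\Diag\mu)[E_1,...,E_r,H_1,...,H_m]=\per_m(x).
$$
The entries of $H_1,...,H_m$ can be computed with $3m^3$ operations.
\end{proposition}

\begin{proof}
Since $j_s\ge2$, we have $r\le m$. Choose $2\le l_s\le j_s$ with $\sum_s(l_s-1)=m$, and take $K_1,...,K_r$ and $\kappa$ from Lemma~\ref{span}. The union of the $K_s$ has at most $m+r\le2m$ elements. Enlarge it to a set $K$ with $2m+1$ elements. Outside $K$ choose disjoint sets
$$
Q_s=\{q(s,1),...,q(s,l_s-1)\},\qquad s\in\N_r,
$$
and let $Q$ be their union. The polynomial $p_{Q_s}p_K/p_{K_s}$ has degree $2m$. Factor it as $g_sh_s$ with $\deg g_s=\deg h_s=m$. Define
\begin{align*}
E_{s,0}&=\langle g_s\rangle_K\vee e^{q(s,1)},\\
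E_{s,i}&=e^{q(s,i)}\vee e^{q(s,i+1)}\qquad(1\le i\le l_s-2),\\
E_{s,l_s-1}&=e^{q(s,l_s-1)}\vee\langle h_s\rangle_K.
\end{align*}
For each $s$ these matrices are the edges of a path that starts in $K$, runs through $Q_s$ and returns to $K$.

Let $X=A+\sum_{s,i}y_{s,i}E_{s,i}$, and let $N$ be the principal submatrix of $zI+X$ indexed by $Q$. Take the Schur complement of the block indexed by $K$. By Lemma~\ref{transfer},
$$
P_X=\frac p{p_Q}\det\Big(N-\frac{\beta\beta^T}{p_K}\Big)
=\frac p{p_Q}\,(\det N)\Big(1-\frac{\beta^TN^{-1}\beta}{p_K}\Big),
$$
where
$$
\beta=\sum_s\big(y_{s,0}\,g_s\,e^{q(s,1)}+y_{s,l_s-1}\,h_s\,e^{q(s,l_s-1)}\big).
$$
Now work modulo the squares of the $y_{s,i}$. The matrix $N$ is a direct sum of tridiagonal matrices, so $\det N\equiv p_Q$. The entry of $N^{-1}$ in position $(q(s,1),q(s,l_s-1))$ is congruent to $(-1)^{l_s}y_{s,1}\cdots y_{s,l_s-2}/p_{Q_s}$. Since $g_sh_s/(p_Kp_{Q_s})=1/p_{K_s}$, we obtain
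$$
P_X\equiv p-2\sum_{s=1}^r(-1)^{l_s}\,y_{s,0}\cdots y_{s,l_s-1}\,\frac p{p_{K_s}}.
$$
By (\ref{taylor}), differentiating $F$ once in each direction $E_{s,i}$ gives $\pm2^r\kappa\ne0$.

Next, differentiate $n_{s,i}$ times in each direction $E_{s,i}$. Changing the sign of the coordinate $q(s,i)$ changes the signs of $E_{s,i-1}$ and $E_{s,i}$ and fixes the other directions. By Lemma~\ref{balance}, the derivative vanishes unless $n_{s,0},...,n_{s,l_s-1}$ have the same parity for each $s$.

Put $E_s=E_{s,0}$, and let $E'_1,...,E'_m$ be the matrices $E_{s,i}$ with $i\ge1$. Expand the derivative in the statement by multilinearity. Every $n_{s,0}$ equals one, so in a nonzero term each $E'_j$ occurs an odd number of times. There are only $m$ places, so each occurs exactly once. The sum is therefore $\pm2^r\kappa\,\per_m(x)$, and it remains to rescale $E_1$. Finally, the $E'_j$ have disjoint supports, and forming the $H_i$ takes at most $mr(2m+1)\le3m^3$ multiplications.
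\end{proof}

\subsection{Rank-one directions}

When there are many paths, each can have a single vertex, and all directions can have rank one.

\begin{proposition}
\label{star}
Let $m\ge1$ and $n\ge3m+1$. If $J$ has $m$ entries and $\mu\in\mathcal U_J$, then $R_{2m}(\mu)\ge L(\per_m)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{span} with all $l_s=2$. Choose $K\supset K_1\cup\cdots\cup K_m$ with $2m+1$ elements, and distinct indices $q(1),...,q(m)$ outside $K$. Put
$$
g_s=(z+\mu_{q(s)})\,p_K/p_{K_s},\qquad E_s=e^{q(s)}\langle g_s\rangle_K^T,\qquad E'_s=\langle1\rangle_K(e^{q(s)})^T.
$$
Let $X=A+\sum_s(y_sE_s+y'_sE'_s)$. Since $\deg g_s<|K|$, the Schur complement of the block $K$ in $zI+X$ is a diagonal matrix minus the rank-one matrix with entries $y_sg_sy'_t/p_K$ in positions $(q(s),q(t))$. Hence
$$
P_X=p-\sum_{s=1}^my_sy'_s\,\frac p{p_{K_s}}.
$$
The matrices $H_i=\sum_sx_{is}E'_s$ have the common left factor $\langle1\rangle_K$, so their rank is at most one. By Lemma~\ref{balance}, applied to the blocks $\{q(s)\}$, and by (\ref{taylor}),
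$$
\nabla^{2m}F(A)[E_1,...,E_m,H_1,...,H_m]=(-1)^m\kappa\,\per_m(x).
$$
After rescaling $E_1$, every coordinate of the vectors involved is a constant or a variable.
\end{proof}

\section{Polynomials of low degree in the coefficients}
\label{lowdeg}

Proposition~\ref{star} says nothing about $(\det X)^2$, whose depth is $n$ but whose active lists have at most two entries. To reach such functions we first work at a matrix with some double eigenvalues. We then return to $\mathcal U$ by interpolation.

In this section $\tau$ is a real number and $\Psi$ is a real polynomial in $c_2,...,c_n$. We regard $\Psi$ as a function of a monic polynomial of degree $n$, and put $F_\Psi(X)=\Psi(P_X)$. Formula (\ref{taylor}) and Lemma~\ref{balance} hold for $F_\Psi$ at every diagonal matrix.

\subsection{Choosing the base point}

\begin{lemma}
\label{degree}
Let $1\le\rho\le n/3$. Give $c_j$ the degree $\omega_j=\min(\lfloor j/3\rfloor,\rho)$, and let $D$ be the resulting degree of $\Psi\ne0$. Then there are complex monic polynomials $p_1,...,p_\rho$ of degree three and $q$ of degree $n-3\rho$, whose product has $c_1=\tau$, such that
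\begin{equation}
\label{phi}
\phi(y_1,...,y_\rho)=\Psi\Big(q\prod_{i=1}^\rho(p_i+y_i)\Big)
\end{equation}
has degree $D$ in $y$.
\end{lemma}

\begin{proof}
Put $\zeta=1/z$, $\tilde p_i=\zeta^3p_i$ and $\tilde q=\zeta^{n-3\rho}q$. The coefficients of the product in (\ref{phi}) are given by
$$
1+c_1\zeta+\cdots+c_n\zeta^n=\tilde q\prod_i(\tilde p_i+y_i\zeta^3)=\sum_{l=0}^\rho\zeta^{3l}\,\Theta_l(\zeta),
$$
where $\Theta_l$ is homogeneous of degree $l$ in $y$. So $c_j$ has degree at most $\omega_j$ in $y$. Its part of degree $\omega_j$ is the coefficient $\hat c_j$ of $\zeta^{j-3\omega_j}$ in $\Theta_{\omega_j}$. The part of $\phi$ of degree $D$ is then the top part of $\Psi$, evaluated at $(\hat c_2,...,\hat c_n)$. It suffices to show that this vector takes every generic value as $p_i$, $q$ and $y$ vary, subject to $\hat c_1=\tau$.

Prescribing $\hat c_1,...,\hat c_n$ means prescribing $\Theta_0,...,\Theta_{\rho-1}$ modulo $\zeta^3$, with $\Theta_0(0)=1$, and prescribing all of $\Theta_\rho$, a polynomial of degree at most $n-3\rho$. Consider
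$$
\Theta_0^{-1}\sum_{l=0}^\rho\Theta_l\,T^{\rho-l},
$$
a monic polynomial in $T$ over $\C[\zeta]/(\zeta^3)$. For generic data its reduction modulo $\zeta$ has distinct nonzero roots. By Hensel's lemma it factors as $\prod_i(T+\eta_i)$ with units $\eta_i$. Write $\eta_i=y_i/\tilde p_i$, where $y_i\in\C$ and $\tilde p_i$ has degree at most two and constant term one. Put $\tilde q=\Theta_\rho/(y_1\cdots y_\rho)$, so that $\tilde q(0)=1$. Comparing the constant terms in $T$ gives $\tilde q\prod_i\tilde p_i\equiv\Theta_0$. Hence
$$
\tilde q\prod_i(\tilde p_iT+y_i)\equiv\sum_l\Theta_l\,T^{\rho-l}\pmod{\zeta^3}.
$$
Together with $\Theta_\rho=y_1\cdots y_\rho\,\tilde q$, this says that the prescribed data are attained.
\end{proof}

\begin{lemma}
\label{base}
Let $\mathcal E$ be a set with $m\ge1$ elements, and let $n\ge12m$. Suppose that $\Psi$ has ordinary degree less than $m$, and that $\partial_J\Psi\not\equiv0$ for a list with $j_2+\cdots+j_r\ge12m$. Then there are a vector $\mu^*\in\R^n$ with coordinate sum $\tau$, an integer $\rho\ge1$, a map $i:\mathcal E\to\N_\rho$, and pairwise disjoint subsets of $\N_n$,
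$$
K_1,...,K_\rho\qquad\mbox{and}\qquad\{\epsilon'\},\ \{\epsilon''\},\ T_\epsilon\quad(\epsilon\in\mathcal E),
$$
with the following properties. All products $p_K$ are formed from $\mu^*$.
\begin{enumerate}
\item Each $K_i$ has three elements, and $\mu^*$ takes distinct values on them.
\item Each $T_\epsilon$ has two elements. The values of $\mu^*$ on them are $\mu^*_{\epsilon'}$ and $\mu^*_{\epsilon''}$, and these are distinct.
\item Define $\phi$ by (\ref{phi}), with $p_i=p_{K_i}$ and $q=p/(p_1\cdots p_\rho)$. Then
$$
\kappa^*:=\Big(\prod_{\epsilon\in\mathcal E}\frac{\partial^2}{\partial y_{i(\epsilon)}^2}\Big)\phi(0)\ne0.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Since $r<m$, we have $\sum_{s\ge2}\lfloor j_s/3\rfloor\ge(12m-2r)/3\ge2m$. Put $\rho=\min(\lfloor j_2/3\rfloor,2m)$, so that $\rho\ge1$. We claim that
$$
\sum_{s=1}^r\omega_{j_s}\ge\rho+2m.
$$
If $\rho=2m$, the first two terms suffice. Otherwise the first term is $\rho$ and the others are $\lfloor j_s/3\rfloor$, so the claim holds again. Some monomial of $\Psi$ is divisible by $c_{j_1}\cdots c_{j_r}$. By Lemma~\ref{degree}, for suitable $p_i$ and $q$ the polynomial $\phi$ contains a monomial $y^\alpha$ with $|\alpha|\ge\rho+2m$. Then $\sum_i\lfloor\alpha_i/2\rfloor\ge m$. So we can choose the map $i$ in such a way that $\prod_\epsilon y_{i(\epsilon)}^2$ divides $y^\alpha$.

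Fix disjoint triples $K_1,...,K_\rho$. Regard $\kappa^*$ as a polynomial in $\mu^*$ on the complex hyperplane $\sum_s\mu_s^*=\tau$. Adding constants to the $p_i$ does not change $c_1$. So if $\kappa^*$ were identically zero, the derivative in (3) would vanish at all $y$ for all admissible $p_i$ and $q$. This contradicts the presence of $y^\alpha$.

The polynomial $\kappa^*$ is symmetric in the coordinates outside the $K_i$, and it has degree at most $m-1$ in each of them. Eliminate one of these coordinates using the equation of the hyperplane. At least $n-3\rho-1\ge6m-1$ of them remain. The polynomial is symmetric in those, and has degree at most $2m-2$ in each.

Now identify $2m$ disjoint pairs of the remaining coordinates, one pair at a time. Before each step at least $2m+1$ coordinates are still untouched. Suppose that a step made the polynomial zero. By symmetry, it would then have been divisible by $\mu_s^*-\mu_t^*$ for a fixed untouched $s$ and at least $2m$ values of $t$. Its degree does not allow this.

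Assign two of the pairs to each $\epsilon$. Let $\epsilon'$ be one index of the first pair, $\epsilon''$ one index of the second, and $T_\epsilon$ the set of the other two. A generic real choice of the free coordinates satisfies (1), (2) and (3).
\end{proof}

\subsection{Directions that count perfect matchings}
\label{directions}

\begin{proposition}
\label{match}
Let $G$ be a simple graph with edge set $\mathcal E$, $|\mathcal E|=m$, and with $2\nu$ vertices, none of them isolated. Take $\mu^*$ from Lemma~\ref{base} and let $k=4m+2\nu$. Then there are matrices $H_j=u_jv_j^T$ of trace zero, where each coordinate of $u_j$ and $v_j$ is a constant or a variable $x_\epsilon$, such that
$$
\nabla^kF_\Psi(\Diag\mu^*)[H_1,...,H_k]=\PM_G.
$$
\end{proposition}

\begin{proof}
Put $A=\Diag\mu^*$. For an edge $\epsilon$ write $K=K_{i(\epsilon)}$, $g_\epsilon=p_{T_\epsilon}$ and $\sigma_\epsilon=\langle1\rangle_{T_\epsilon}$. Define
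\begin{gather*}
U_\epsilon=\langle g_\epsilon\rangle_K(e^{\epsilon'})^T,\qquad
V_\epsilon=e^{\epsilon'}(e^{\epsilon''})^T,\qquad
W_\epsilon=e^{\epsilon''}\langle1\rangle_K^T,\\
\bar U_\epsilon=\langle g_\epsilon\rangle_K\,\sigma_\epsilon^T,\qquad
\bar W_\epsilon=\sigma_\epsilon\langle1\rangle_K^T.
\end{gather*}
These form two routes from $K$ back to $K$, one through $\epsilon'$ and $\epsilon''$ and the other through $T_\epsilon$. For each edge $\epsilon$ we use the four directions
$$
U_\epsilon+\bar U_\epsilon,\qquad U_\epsilon-\bar U_\epsilon,\qquad x_\epsilon W_\epsilon+\bar W_\epsilon,\qquad W_\epsilon+\bar W_\epsilon.
$$
For each vertex $a$ we use the direction
$$
N_a=\Big(\sum_{\epsilon\ni a}e^{\epsilon'}\Big)\Big(\sum_{\epsilon\ni a}e^{\epsilon''}\Big)^T.
$$
Each direction has the form $uv^T$, with $u$ and $v$ of disjoint supports.

Expand the derivative by multilinearity. The derivative is a symmetric form, so the mixed terms of the first two directions of an edge cancel. What remains is $U_\epsilon,U_\epsilon$ with a plus sign and $\bar U_\epsilon,\bar U_\epsilon$ with a minus sign. Call $\epsilon$ {\it chosen} in the first case. Apply Lemma~\ref{balance} to the blocks $T_\epsilon$, $\{\epsilon'\}$ and $\{\epsilon''\}$. It shows that a nonzero term has the following form.

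If $\epsilon$ is not chosen, two directions enter $T_\epsilon$. So the other two directions of $\epsilon$ both contribute $\bar W_\epsilon$. No direction enters $\epsilon'$, hence none leaves it.

If $\epsilon=\{a,a'\}$ is chosen, no direction enters $T_\epsilon$. So the other two directions contribute $x_\epsilon W_\epsilon$ and $W_\epsilon$. Two directions enter $\epsilon'$, and only $N_a$ and $N_{a'}$ can leave it. Two directions leave $\epsilon''$, and only $N_a$ and $N_{a'}$ can enter it. Hence $N_a$ and $N_{a'}$ both contribute $V_\epsilon$.

Every $N_a$ leaves exactly one index $\epsilon'$. It follows that the chosen edges form a perfect matching $\mathcal M$. The term belonging to $\mathcal M$ is $(-1)^{m-\nu}\prod_{\epsilon\in\mathcal M}x_\epsilon$ times the derivative at zero, of order two in each variable, of $F_\Psi(X)$, where
$$
X=A+\sum_{\epsilon\in\mathcal M}(\alpha_\epsilon U_\epsilon+\beta_\epsilon V_\epsilon+\gamma_\epsilon W_\epsilon)+\sum_{\epsilon\notin\mathcal M}(\alpha_\epsilon\bar U_\epsilon+\gamma_\epsilon\bar W_\epsilon).
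$$

To compute $P_X$, eliminate the indices $\epsilon',\epsilon''$ for $\epsilon\in\mathcal M$, and the set $T_\epsilon$ for $\epsilon\notin\mathcal M$. In the first case the eliminated block of $zI+X$ is triangular with determinant $g_\epsilon$, and the $(\epsilon',\epsilon'')$ entry of its inverse is $-\beta_\epsilon/g_\epsilon$. In the second case its determinant is again $g_\epsilon$, and $\sigma_\epsilon^T(zI+A_{T_\epsilon})^{-1}\sigma_\epsilon=1/g_\epsilon$. Thus the elimination adds to the block $K=K_{i(\epsilon)}$ the matrix
$$
\frac{\theta_\epsilon}{g_\epsilon}\,\langle g_\epsilon\rangle_K\langle1\rangle_K^T,
\qquad\mbox{where}\quad
\theta_\epsilon=\begin{cases}\alpha_\epsilon\beta_\epsilon\gamma_\epsilon,&\epsilon\in\mathcal M,\\ -\alpha_\epsilon\gamma_\epsilon,&\epsilon\notin\mathcal M.\end{cases}
$$
All the matrices added to one block have the same right factor $\langle1\rangle_K^T$. By Lemma~\ref{transfer}, $\langle1\rangle_K^T(zI+A_K)^{-1}\langle g_\epsilon\rangle_K=g_\epsilon/p_K$. Therefore
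$$
P_X=q\prod_{i=1}^\rho(p_{K_i}+y_i),\qquad y_i=\sum_{\epsilon:\ i(\epsilon)=i}\theta_\epsilon.
$$
So $F_\Psi(X)=\phi(y)$, and the coefficient of $\prod_\epsilon\theta_\epsilon^2$ in it is $\kappa^*/2^m$. The required derivative is $8^\nu4^{m-\nu}\kappa^*/2^m=2^{m+\nu}\kappa^*$, which does not depend on $\mathcal M$.

The whole sum is $(-1)^{m-\nu}2^{m+\nu}\kappa^*\,\PM_G$. Rescaling one constant direction completes the proof.
\end{proof}

\section{The classification}
\label{final}

\begin{theorem}
\label{mainw}
Let $f\in C^\infty(\mathcal U)$, and let $w$ be the weight of $F$.
\begin{enumerate}
\item $L_k(\mu)\le n^C(2k)^{C(w+1)}$ for all $\mu\in\mathcal U$ and all $k\ge1$.
\item If $m\ge1$ and $4m\le\min(w,n)$, then there is an active list $J$ such that
$$
L_{2m}(\mu)\ge L(\per_m)-3m^3\qquad\mbox{for every }\mu\in\mathcal U_J.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is in Proposition~\ref{algo}. For the second, some active list has sum at least $2m$, and hence satisfies $\sum_s(j_s-1)\ge m$. Apply Proposition~\ref{sym} to its shortest initial segment with this property.
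\end{proof}

\begin{theorem}
\label{mainb}
Let $f\in C^\infty(\mathcal U)$, and let $b$ be the depth of $F$.
\begin{enumerate}
\item $R_k(\mu)\le n^C(2k)^{C(b+1)}$ for all $\mu\in\mathcal U$ and all $k\ge1$.
\item Let $G$ be a simple bipartite graph with $m\ge1$ edges, where $12m\le\min(b,n)$. Then there is an active list $J$ such that
\begin{equation}
\label{lower}
R_{6m}(\mu)\ge\frac{L(\PM_G)}{mn}-2\qquad\mbox{for almost every }\mu\in\mathcal U_J.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is in Proposition~\ref{algo}. For the second we may assume that $G$ has a perfect matching. Then $G$ has $2\nu\le2m$ vertices, none isolated, and $\PM_G$ is obtained from $\per_m$ by substituting variables, zeros and ones. If some active list has $m$ entries, Proposition~\ref{star} finishes the proof.

Otherwise every active list has fewer than $m$ entries. Choose an active $J$ with $j_2+\cdots+j_r\ge12m$, and a point of $\mathcal U_J$. Around its characteristic polynomial take an open cube, in the space of coefficients, on which $\Phi$ is defined and $\partial_J\Phi\ne0$. Let $\mathcal N\subset\mathcal U_J$ be the preimage of the cube. It is enough to prove (\ref{lower}) almost everywhere in $\mathcal N$.

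Fix $\tau$ such that the hyperplane $\Pi=\{\mu \,|\, \sum_s\mu_s=\tau\}$ meets $\mathcal N$. All derivatives of $\Phi$ of order $m$ in $c_2,...,c_n$ vanish. So on the slice $c_1=\tau$ of the cube, $\Phi$ is a polynomial $\Psi$ of degree less than $m$, and $\partial_J\Psi\not\equiv0$. Take $\mu^*\in\Pi$ from Lemma~\ref{base}, and $H_1,...,H_k$ from Proposition~\ref{match}, where $k\le6m$. Put
$$
\Gamma(\mu)=\nabla^kF_\Psi(\Diag\mu)[H_1,...,H_k].
$$
This is a polynomial in $\mu$ of degree less than $mn$, and $\Gamma(\mu^*)=\PM_G$. The $H_j$ have trace zero. So for $\mu\in\mathcal N\cap\Pi$ we may replace $F_\Psi$ by $F$ in the definition of $\Gamma(\mu)$. As a polynomial in the $x_\epsilon$, it therefore has complexity at most $R_{6m}(\mu)$.

Take $mn$ distinct points $\mu^{(l)}$ of $\mathcal N\cap\Pi$ on one line through $\mu^*$. By Lagrange interpolation, $\PM_G$ is a linear combination of the $\Gamma(\mu^{(l)})$. Hence
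$$
L(\PM_G)\le\sum_{l=1}^{mn}\big(R_{6m}(\mu^{(l)})+2\big),
$$
and the inequality in (\ref{lower}) holds at one of these points. So the set $Z\subset\mathcal N$ where it fails meets each line in $\Pi$ through $\mu^*$ in fewer than $mn$ points.

The set $Z$ is Borel, because the polynomials of complexity at most a given number form a finite union of images of polynomial maps. In polar coordinates about $\mu^*$ we see that $Z\cap\Pi$ is null in $\Pi$. By Fubini's theorem, $Z$ is null.
\end{proof}

If $f$ is real analytic and $\mathcal U$ is connected, both lower bounds hold at almost every point of $\mathcal U$.

To turn the reductions into estimates, we use the following hypothesis.
\begin{quote}
{\bf (E)} There is a $\delta>0$ such that, for all large $m$, some simple bipartite graph $G$ with at most $m$ edges has $L(\PM_G)\ge2^{\delta m}$.
\end{quote}
This is an unproved statement about arithmetic circuits. Its analogue for Turing machines follows from the counting exponential time hypothesis \cite{DHMTW}.

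\begin{corollary}
\label{tight}
Assume {\rm (E)}. There are constants $c,C>0$ such that, for every $n\ge2$, every $\mathcal U$, every $f\in C^\infty(\mathcal U)$ and every $1\le k\le n$,
\begin{align*}
n^{-C}\,2^{c\min(w,k)}&\le\ 2+\sup_{\mu\in\mathcal U}L_k(\mu)\ \le n^{C(1+\min(w,k))},\\
n^{-C}\,2^{c\min(b,k)}&\le\ 2+\sup_{\mu\in\mathcal U}R_k(\mu)\ \le n^{C(1+\min(b,k))}.
\end{align*}
\end{corollary}

\begin{proof}
For the upper bounds, use the first parts of the two theorems, or sum over all $n^{2k}$ entries of the derivative if that is cheaper. For the lower bounds, use the second parts. Take $m=\lfloor\min(w,k)/4\rfloor$ in Theorem~\ref{mainw}, and a graph with at most $\lfloor\min(b,k)/12\rfloor$ edges in Theorem~\ref{mainb}.
\end{proof}

For a sequence of functions $f_n$, one in each dimension, there is a statement that needs only Valiant's conjecture $\mathrm{VP}\ne\mathrm{VNP}$ over $\C$. Recall that the permanent is VNP-complete \cite{Valiant}, and apply Theorem~\ref{mainb} to complete bipartite graphs.

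\begin{corollary}
If the weights of the $f_n$ are bounded, then $\sup_\mu L_n(\mu)$ is bounded by a polynomial in $n$. If they are at least $n^\delta$ for some $\delta>0$ and all large $n$, then it is not, unless $\mathrm{VP}=\mathrm{VNP}$. The same holds for the depths and $\sup_\mu R_n(\mu)$.
\end{corollary}

The next consequence is unconditional. The {\it rank} of a $k$-linear form is the least number of terms in an expression of it as a sum of products of $k$ linear forms, over $\C$.

\begin{corollary}
Let $k\le n$, $d=\min(w,k)\ge4$ and $m=\lfloor d/4\rfloor$. The largest rank of the forms $\nabla^lF(\Diag\mu)$ on $S^n$, over $l\in\N_k$ and $\mu\in\mathcal U$, lies between
$$
\binom m{\lfloor m/2\rfloor}\qquad\mbox{and}\qquad\big((k+1)n^2\big)^d.
$$
\end{corollary}

\begin{proof}
By (\ref{split}), the derivative is a sum over the sets $S$ with $|S|\le d$. Each term is a multilinear form in the $H_i$, $i\in S$, multiplied by the traces of the other directions. This gives the upper bound. In Proposition~\ref{sym}, the matrix $H_i$ depends linearly on the $i$-th row of $x$ and on nothing else. So the rank is at least that of $\per_m$ as a form in its rows. Group the first $\lfloor m/2\rfloor$ rows against the others. The resulting bilinear form has rank $\binom m{\lfloor m/2\rfloor}$, with one term for each set of columns used by the first group.
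\end{proof}

\begin{note}
The two numbers are usually easy to find. If either is finite, then on each hyperplane of constant trace $f$ agrees locally with a symmetric polynomial. This gives the last line of the following table, in which $n\ge3$.
\begin{center}
\begin{tabular}{l|c|c}
$F(X)$ & weight & depth\\ \hline
a smooth function of $\tr X$ & $0$ & $0$\\
$c_j(X)$, $2\le j\le n$, including $\det X$ & $j$ & $0$\\
$c_i(X)c_j(X)$, $2\le i\le j\le n$ & $i+j$ & $i$\\
$\tr X^d$, $d\ge2$ & $d$ & $2\lfloor d/2\rfloor-2$\\
$(\det X)^q$, $q\in\{1,2,...\}$ & $qn$ & $(q-1)n$\\
$\lambda_i$; \ $\lambda_1+\cdots+\lambda_i$, $i<n$; \ $\log\det X$; \ $\tr e^X$ & $\infty$ & $\infty$
\end{tabular}
\end{center}
\end{note}

\begin{note}
The lower bound in Theorem~\ref{mainb} uses the directions $uv^T$, or equivalently the Hermitian directions $uu^*$. If only real symmetric directions $vv^T$ are allowed, the upper bound remains valid, but we have not proved a matching lower bound. Our constructions need rank-one matrices with zero diagonal, and no nonzero matrix $vv^T$ has this property.
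\end{note}

\end{document}
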